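# Nearly Bayes-Optimal Learning in Linear Bandits with Orthogonal Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the arms of a bandit are correlated, the policy with the least Bayesian regret solves a dynamic program over all posterior distributions. We give an $\epsilon_t$-greedy strategy whose Bayesian regret is within a polylogarithmic factor of this optimum. The guarantee holds instance by instance under Gaussian priors and noise, and for all horizons at once. With $K$ arms, $n$ time steps, a centered prior and a bounded signal-to-noise ratio, the factor is $O(\log^2(Kn)\log n)$ regardless of the dimension and the correlations, and the strategy runs in polynomial time. For an arbitrary compact set of arms in $\mathbb R^d$, the factor is $d$ up to logarithms. The reward may be an unobserved projection of the return, so the results cover ordinary linear bandits, contextual bandits and Gaussian process bandits as well as bandits with corrupted feedback. In contrast, Thompson sampling, upper confidence bounds, the knowledge gradient and information-directed sampling all lose a polynomial factor on an instance with six arms.

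## I. Introduction

In a multi-armed bandit problem [1], a decision maker must balance the reward an arm earns now against what it teaches for later. In the linear model [2], arms are vectors that share an unknown parameter, so pulling one arm also teaches about the others.

Kang and Tay [3] studied a version in which only part of the observed return counts as reward. In a recommendation system, for example, clicks may depend on protected attributes that should not influence recommendations. They defined the reward through the orthogonal projection of the arm onto a known subspace. Their $\epsilon_t$-greedy strategy has regret of order $\log n$, $\sqrt n$ or $n^{2/3}\sqrt{\log n}$, depending on the decision set and the exploration schedule. They asked whether one can do better on a general compact set.

Their model is a linear partial monitoring game, and in such games even finitely many arms can force worst-case regret of order $n^{2/3}$ [4]. A worst-case rate, however, does not say how to explore the problem at hand. That depends on the arms, the subspace and what is already known about the parameter. Given a prior, the exact answer is the Bayes-optimal policy. For independent arms and discounted rewards it is Gittins' index rule [5]. No comparable description is known for correlated arms.

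In this paper, we show that a one-step index rule comes within a polylogarithmic factor of the Bayes-optimal regret for correlated Gaussian arms. The rule values an observation by how much it reduces the one-step regret of Thompson sampling.

### A. Related Work

Earlier guarantees are of two kinds: 1) rates for classes of problems; and 2) comparisons with an optimal policy.

Minimax rates in $n$ for finite linear partial monitoring games were classified in [4], [6]. The decision-estimation coefficient determines minimax regret up to an estimation term [7]. For ordinary linear bandits, the optimal order is known on ellipsoids [8], the rate $d\sqrt n$ is attainable with a linear optimization oracle [9], and the asymptotic regret of a fixed finite instance is known [10]. Bayesian upper bounds are available for upper confidence bound (UCB) rules [11], Thompson sampling [12] and information-directed sampling (IDS) [13]. Matching Bayesian lower bounds concern special cases, such as the sphere [2] and smooth one-dimensional Gaussian processes [14]. None of these results bounds the ratio to the optimal regret under an arbitrary Gaussian prior.

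For independent arms, a constant fraction of the optimal *reward* can be obtained efficiently [15], but this permits linear regret. For two arms, Thompson sampling is within a factor of two of optimal in the number of suboptimal pulls [16]. Greedy identification among finitely many hypotheses is within a factor logarithmic in the inverse of the smallest prior probability [17], which grows linearly with the dimension for a discretized Gaussian prior.

We use several earlier ideas. Ranking arms by information relative to regret, and mixing two arms, come from IDS [13]. Our information measure is a knowledge gradient [18] with the greedy arm replaced by a posterior draw. It is also a weighted variance criterion of the kind used in Bayesian experimental design [19]. Evaluating actions under a later posterior is related to information relaxation [20]. Lemma 2 is a relative of the Gaussian perimeter and anti-concentration bounds in [21], [22].

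### B. Our Contributions

Theorem 1 bounds the Bayesian regret of one parameter-free strategy by a polylogarithmic multiple of the regret of the best policy, even though that policy may know the horizon and plan without computational limits. To our knowledge, this is the first such guarantee for correlated arms, including the case in which rewards are observed. The main tool is a lower bound that holds for every Gaussian prior and every adaptive policy.

Theorem 2 treats arbitrary compact decision sets. Corollary 1 gives the factor $O(\log^3 n)$ for Gaussian process bandits in every fixed dimension. Theorem 3 gives a similar guarantee for pure exploration.

Section II describes the model. Section III presents and analyzes the strategy. Section IV shows that four standard strategies lack the guarantee, and Section V concludes.

*Notations:* We write $\|x\|_\Sigma^2=x^\top\Sigma x$, $\mathbf I$ for the identity matrix, $\preceq$ for the positive semidefinite order and $y_+=\max\{y,0\}$. The symbol $\mathbb E_b$ denotes expectation over $\theta\sim b$, and $C$ denotes a universal constant.

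## II. System Model

Let $\mathbb U$ be a subspace of $\mathbb R^d$ with orthogonal projection $P_{\mathbb U}$. Let $\mathcal C$ be a finite set of contexts, such as user types, with known probabilities $\nu_c$. Each context has a nonempty compact decision set $\mathbb D_c\subset\mathbb R^d$. At time $t$, a context $c_t$ is drawn independently of everything else and revealed. The decision maker chooses $X_t\in\mathbb D_{c_t}$ and observes the return
$$r_t=\langle X_t,\theta\rangle+\eta_t .$$
The *projection reward* $\langle P_{\mathbb U}X_t,\theta\rangle$ is earned but not observed. A single context gives the model of [3], and $\mathbb U=\mathbb R^d$ gives the ordinary linear bandit.

**Assumption 1.** The parameter has a known prior $b_1=\mathcal N(m_1,\Sigma_1)$, where $\Sigma_1$ may be singular. The $\eta_t$ are i.i.d. $\mathcal N(0,\vartheta^2)$ with $\vartheta>0$, and are independent of $\theta$.

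*Remark 1.* The model contains every $K$-armed problem in which the rewards $f_i$ and mean returns $y_i$ are jointly Gaussian. Take $\theta=(f,y-f)\in\mathbb R^{2K}$, let the arms be $e_i+e_{K+i}$, and let $\mathbb U$ be spanned by the first $K$ coordinate vectors.

A *rule* $a=(a_c)_{c\in\mathcal C}$ selects one arm for each context. With one context, a rule is simply an arm. Put
$$\bar a=\sum_c\nu_cP_{\mathbb U}a_c,\qquad h(\theta)=\max_a\langle\bar a,\theta\rangle,$$
and let $\bar a^*(\theta)$ be a measurable choice of maximizing vector. A policy $\pi$ chooses a rule $A_t$ from the history $\mathcal F_{t-1}$, possibly at random, and pulls the arm that $A_t$ assigns to $c_t$. Its cumulative projection regret is
$$R_n(\pi,\theta)=\mathbb E\Big[\sum_{t=1}^n\big(h(\theta)-\langle\bar A_t,\theta\rangle\big)\,\Big|\,\theta\Big].$$
Write $R_n(\pi,b)=\mathbb E_bR_n(\pi,\theta)$. Our benchmark is the optimal Bayesian regret
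$$R_n^*=\inf_\pi R_n(\pi,b_1).$$

A *belief* is a law $b=\mathcal N(m,\Sigma)$ that has the same support as $b_1$ and satisfies $\Sigma\preceq\Sigma_1$. Observing the return $r$ of an arm $x$ leads to the belief with
$$m'=m+\frac{\Sigma x\,(r-\langle x,m\rangle)}{\vartheta^2+\|x\|_\Sigma^2},\qquad \Sigma'=\Sigma-\frac{\Sigma xx^\top\Sigma}{\vartheta^2+\|x\|_\Sigma^2}.\tag{1}$$
The expected one-step regrets of a rule $a$ and of the greedy rule are
$$\Delta_b(a)=\mathbb E_bh(\theta)-\langle\bar a,m\rangle,\qquad G_b=\min_a\Delta_b(a)=\mathbb E_bh(\theta)-h(m).$$
Let $b_t$ be the law of $\theta$ given $\mathcal F_{t-1}$. We abbreviate a subscript $b_t$ to $t$. Every policy has Bayesian regret at least $G_1$.

**Assumption 2.** We have $G_1>0$.

This excludes only the case in which one rule is almost surely optimal. All beliefs have the same null sets, so it implies $G_b>0$ for every belief.

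Let $S_c=\max_{x,y\in\mathbb D_c}\|P_{\mathbb U}(x-y)\|_{\Sigma_1}$ and $S=\sum_c\nu_cS_c$. Our bounds involve
$$\kappa=1+\max_c\max_{x\in\mathbb D_c}\frac{\|x\|_{\Sigma_1}^2}{\vartheta^2},\qquad \omega=1+\frac S{G_1}.$$
If each mean return has prior variance at most the noise variance, then $\kappa\le2$. The number $\omega$ enters the regret bounds only through its logarithm. If $m_1=0$, then $\omega\le1+\sqrt{2\pi}$, because the better of two arms attaining $S_c$ has expected reward $S_c/\sqrt{2\pi}$.

## III. Strategies and Regret Analysis

### A. Thompson-Regret-Aware Directed Exploration

Thompson sampling plays the best rule for an independent draw from the belief. Its one-step regret is
$$T_b=\mathbb E_b\langle\bar a^*(\theta),\theta-m\rangle\ \ge\ G_b .$$
Define the *gain* of an arm $x$ and of a rule $a$ by
$$j_b(x)=\frac{\mathbb E_b\big[\langle x,\theta-m\rangle\,\langle\Sigma x,\bar a^*(\theta)\rangle\big]}{\vartheta^2+\|x\|_\Sigma^2},\qquad J_b(a)=\sum_c\nu_c\,j_b(a_c).\tag{2}$$

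We often write $\theta=m+\Sigma^{1/2}Z$ with $Z\sim\mathcal N(0,\mathbf I)$, and put
$$F(z)=h(m+\Sigma^{1/2}z),\qquad H=\mathbb E[\nabla F(Z)Z^\top].$$
The function $F$ is convex and Lipschitz, and $\nabla F(Z)=\Sigma^{1/2}\bar a^*(\theta)$ almost surely.

**Lemma 1.** *The matrix $H$ is symmetric positive semidefinite, and with $u=\Sigma^{1/2}x$,*
$$T_b=\operatorname{tr}H,\qquad j_b(x)=\frac{u^\top Hu}{\vartheta^2+\|u\|^2}\in[0,T_b].\tag{3}$$
*If $b'$ is the posterior after playing the rule $a$ once, then $\mathbb E\,T_{b'}=T_b-J_b(a)$.*

*Proof:* The matrix $H$ is the Hessian at zero of the smooth convex function $y\mapsto\mathbb EF(y+Z)$. Substitution gives (3). By the tower property,
$$T_b-\mathbb E\,T_{b'}=\mathbb E\langle\bar a^*(\theta),m'-m\rangle .$$
Insert (1). The noise and the context are independent of $\theta$, so the right-hand side is $J_b(a)$. ∎

Our strategy, Thompson-Regret-Aware Directed Exploration (TRADE), explores with the rule that has the largest gain per unit of regret.

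> **Algorithm 1: TRADE**
>
> For $t=1,2,\dots$:
> 1. Find a rule $a_t^e$ maximizing $J_t(a)/\Delta_t(a)$.
> 2. Set $\epsilon_t=G_t/\Delta_t(a_t^e)$.
> 3. With probability $\epsilon_t$, play $a_t^e$. Otherwise play a rule maximizing $\langle\bar a,m_t\rangle$.
> 4. Update the belief by (1).

Let
$$I_b=G_b\max_a\frac{J_b(a)}{\Delta_b(a)}.$$
The analysis uses only the two properties
$$\mathbb E[\Delta_t(A_t)\mid\mathcal F_{t-1}]\le2G_t+\frac{G_1}{t^2},\qquad \mathbb E[J_t(A_t)\mid\mathcal F_{t-1}]\ge I_t-\frac{G_1}{t^2}.\tag{4}$$
TRADE satisfies them without the terms $G_1/t^2$. The slack permits the polynomial-time implementation in Section III-D.

### B. Regret Analysis

#### 1) Finitely Many Arms

**Theorem 1.** *Under Assumptions 1 and 2, suppose that each $\mathbb D_c$ has at most $K$ arms. Then, for every $n\ge1$,*
$$R_n(\mathrm{TRADE},b_1)\le C\kappa\log^2(Kn\omega)\log(en)\cdot R_n^* .$$
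*The same bound holds for every policy satisfying (4).*

The factor depends on neither the dimension nor the number of contexts. The proof shows that, at every belief, either the greedy rule is already good enough, or no policy can reduce $T_b$ much more cheaply than TRADE does.

Fix a tolerance $\xi\in(0,G_1]$ and set
$$\Lambda=2\log\big(K^2(1+S/\xi)\big),\qquad\delta=1/\Lambda .\tag{5}$$
Assumption 2 gives $K\ge2$, so $\Lambda\ge1$. We first control the effect of inflating the uncertainty in a belief. Let
$$g_b(s)=\mathbb EF(sZ)-F(0),$$
so that $g_b(0)=0$, $g_b(1)=G_b$ and $g_b'(1)=T_b$.

**Lemma 2.** *Every belief satisfies*
$$T_b+\xi\le2\Lambda(G_b+\xi),\qquad g_b(1+\delta)-g_b(1)\le3\delta(T_b+\xi).\tag{6}$$

*Proof:* Write $g=g_b$, and let $p_s$ be the density of $sZ$. The distributional Hessian of $F$ is a positive semidefinite matrix-valued measure $\mu$. The density satisfies
$$\partial_sp_s=s\sum_i\partial_i^2p_s,\qquad \partial_s^2p_s=s^{-2}\sum_{i,k}\partial_i\partial_k(z_iz_kp_s).$$
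Integration by parts therefore gives, for $s>0$,
$$g'(s)=s\int p_s\,d(\operatorname{tr}\mu)\ge0,\qquad g''(s)=s^{-2}\int p_s(z)\,z^\top\mu(dz)\,z.\tag{7}$$
We claim that
$$sg''(s)\le\Lambda g'(s)+\xi\qquad\text{for all }s>0.\tag{8}$$

We have $F=\sum_c\nu_cF_c$, where $F_c$ is a maximum of at most $K$ affine functions. The Hessian of $F_c$ is carried by at most $K^2$ facets between its affine pieces. Consider a facet in the hyperplane $\langle v,z\rangle=\beta$, where $\|v\|=1$. On it, the Hessian is $\sigma vv^\top$ times surface measure, where $\sigma\le S_c$ is the size of the jump in the gradient.

Put $y=\beta/s$. The integral of $p_s$ over the whole hyperplane is $e^{-y^2/2}/(s\sqrt{2\pi})$. By (7), the facet contributes at most
$$\nu_cS_c\,(y^2-\Lambda)_+\frac{e^{-y^2/2}}{\sqrt{2\pi}}\le\nu_cS_c\,e^{-\Lambda/2}$$
to $sg''-\Lambda g'$. The sum over facets and contexts is at most $K^2Se^{-\Lambda/2}\le\xi$, which proves (8).

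By (8) and $\Lambda\ge1$, the function $s^{-\Lambda}(g'(s)+\xi)$ is nonincreasing. Hence $g'(s)+\xi\ge s^\Lambda(T_b+\xi)$ on $(0,1]$. Integrating gives $G_b+\xi\ge(T_b+\xi)/(\Lambda+1)$. On $[1,1+\delta]$ we have $g'(s)\le(1+\delta)^\Lambda(T_b+\xi)\le3(T_b+\xi)$, which gives the second inequality. ∎

The next lemma is the main step. It says that an adaptive experiment whose total gain is small, as measured at the *starting* belief, has a good chance of leaving every rule nearly as costly as it was.

**Lemma 3.** *Let $\theta\sim b$. Run a deterministic policy until a bounded stopping time $\tau$, and let $b'$ be the resulting posterior. Suppose that*
$$\mathbb E\sum_{t\le\tau}J_b(A_t)\le\frac{T_b}{16\kappa\Lambda}.\tag{9}$$
*Then, with probability at least $1/2$, both of the following hold:*
$$T_b\le12\Lambda(G_{b'}+\xi),\tag{10}$$
$$\Delta_b(a)\le160\Lambda\big(\Delta_{b'}(a)+\xi\big)\quad\text{for every rule }a.\tag{11}$$

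*Proof:* Let $F$, $H$ and $T=T_b$ refer to the starting belief, and put $u_t=\Sigma^{1/2}X_t$. Given $\mathcal F_\tau$, the law of $Z$ is $\mathcal N(w,Q)$ for some $w$, where
$$Q=\Big(\mathbf I+\vartheta^{-2}\sum_{t\le\tau}u_tu_t^\top\Big)^{-1}.$$
Let $U=\operatorname{tr}(H(\mathbf I-Q))\ge0$. Since $\mathbf I-Q\preceq\vartheta^{-2}\sum_{t\le\tau}u_tu_t^\top$, (3) gives $U\le\kappa\sum_{t\le\tau}j_b(X_t)$. Both $A_t$ and the event $\{t\le\tau\}$ are determined before $c_t$ is drawn. Thus (9) implies
$$\mathbb EU\le\delta T/16.\tag{12}$$

Define the convex function $f(z)=F(z)-\langle\mathbb E\nabla F(Z),z\rangle$. It satisfies $\mathbb E\nabla f(Z)=0$ and $\mathbb E[\nabla f(Z)Z^\top]=H$. Put
$$\Phi(s)=\mathbb E\big[f(w+s(Z-w))\mid\mathcal F_\tau\big]-\mathbb Ef(Z).$$
Then $\mathbb E\Phi(1)=0$ and $\Phi(s)-\Phi(1)=g_{b'}(s)-g_{b'}(1)$.

We bound $\Phi$ from below for each fixed value of $(w,Q)$. Take auxiliary independent vectors $Y\sim\mathcal N(0,Q)$ and $Y'\sim\mathcal N(0,\mathbf I-Q)$. Their sum $\tilde Z$ is standard Gaussian, and $\mathbb E[Y\mid\tilde Z]=Q\tilde Z$. By convexity,
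$$f(w+sY)\ge f(\tilde Z)+\langle\nabla f(\tilde Z),\,w+sY-\tilde Z\rangle .$$
When we take expectations over $Y$ and $Y'$, the term containing $w$ vanishes. Therefore, whatever the policy has observed,
$$\Phi(s)\ge s\operatorname{tr}(HQ)-T=(s-1)T-sU.\tag{13}$$

Taking $s=1$ shows that $\Phi(1)+2U$ is nonnegative. By (12), its mean is at most $\delta T/8$. By Markov's inequality, it is at most $\delta T/2$ with probability at least $3/4$. On this event, (13) with $s=1+\delta$ gives
$$g_{b'}(1+\delta)-g_{b'}(1)\ge\delta T-2U-\Phi(1)\ge\delta T/2 .$$
Applying both parts of (6) to $b'$ yields $T\le6(T_{b'}+\xi)\le12\Lambda(G_{b'}+\xi)$, which is (10).

To obtain (11), let
$$W=h\big(\theta+\delta(\theta-m)\big)-(1+\delta)h(\theta)+\delta\,\mathbb E_bh .$$
Bounding the first maximum from below by its value at a rule $a$ gives
$$W\ge\delta\Delta_b(a)-(1+\delta)\big(h(\theta)-\langle\bar a,\theta\rangle\big).\tag{14}$$
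Choosing $a$ optimal for $\theta$ shows that $W\ge0$. Moreover, $\mathbb EW=g_b(1+\delta)-g_b(1)\le3\delta(T+\xi)$. Hence $\mathbb E[W\mid\mathcal F_\tau]\le12\delta(T+\xi)$ with probability at least $3/4$. On this event, integrating (14) against $b'$ gives, for all $a$,
$$\Delta_b(a)\le2\Lambda\Delta_{b'}(a)+12(T+\xi).$$
The two events hold together with probability at least $1/2$. On their intersection, (10) and $G_{b'}\le\Delta_{b'}(a)$ turn the last inequality into (11). ∎

This yields a lower bound for every policy in terms of the quantities that TRADE computes.

**Lemma 4.** *For every belief $b$ and policy $\pi$,*
$$R_n(\pi,b)+n\xi\ge\frac{G_b}{320\Lambda}\min\Big\{n,\ \frac{T_b}{16\kappa\Lambda I_b}\Big\},\tag{15}$$
*where the second entry is infinite if $I_b=0$.*

*Proof:* By conditioning on its randomization, we may assume that $\pi$ is deterministic. Let $B=G_bT_b/(16\kappa\Lambda I_b)$, and let $\tau$ be the largest $t\in\{0,\dots,n-1\}$ with $\sum_{s\le t}\Delta_b(A_s)\le B$. This is a stopping time because $A_{t+1}$ is $\mathcal F_t$-measurable. Since $J_b(a)\le(I_b/G_b)\Delta_b(a)$, condition (9) holds. The definition of $\tau$ also gives
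$$\sum_{t\le\tau+1}\Delta_b(A_t)\ge\min\{nG_b,B\}.$$

The regret in each step is nonnegative, and $A_1,\dots,A_{\tau+1}$ are all known at time $\tau$. Conditioning on $\mathcal F_\tau$ therefore gives
$$R_n(\pi,b)+n\xi\ge\mathbb E\sum_{t\le\tau+1}\big(\Delta_{b'}(A_t)+\xi\big).$$
By (11), the sum is at least $\min\{nG_b,B\}/(160\Lambda)$ with probability at least $1/2$. ∎

*Proof of Theorem 1:* Take $\xi=G_1/n$, so that $\Lambda\le4\log(Kn\omega)$. Fix a competing policy $\pi$, and write $R=R_n(\pi,b_1)\ge G_1$. The beliefs and histories below are those of the policy satisfying (4). Define
$$\gamma_t=\frac{\mathbb E[J_t(A_t)\mid\mathcal F_{t-1}]}{T_t}\in[0,1],\qquad\Gamma_t=\sum_{s<t}\gamma_s .$$
Lemma 1 gives $\mathbb E[T_{t+1}\mid\mathcal F_{t-1}]=(1-\gamma_t)T_t$. By induction,
$$\mathbb E[T_te^{\Gamma_t}]\le T_1.\tag{16}$$
We bound $\sum_{t\le n}\mathbb EG_t$ by dividing the time steps into three groups.

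First consider steps with $\Gamma_t>\log n$. By $G_t\le T_t$ and (16), each contributes at most $T_1/n$ in expectation. By (6), their total is at most $T_1\le4\Lambda G_1$.

Second, steps with $T_t<G_1/t$ contribute at most $G_1\log(en)$ in total.

Let $E_t$ be the event that step $t$ is in neither group. On $E_t$, (4) gives $I_t/T_t\le\gamma_t+1/t$. Apply Lemma 4 to a fresh run of $\pi$ with $\theta\sim b_t$. This gives
$$G_t\mathbf 1_{E_t}\le320\Lambda\big(R_n(\pi,b_t)+G_1\big)\,q_t,\qquad q_t=\mathbf 1_{E_t}\Big(\frac1n+16\kappa\Lambda\Big(\gamma_t+\frac1t\Big)\Big).$$
The $\gamma_t$ with $\Gamma_t\le\log n$ sum to at most $1+\log n$. Hence $\sum_{t\le n}q_t\le33\kappa\Lambda\log(en)$ on every sample path.

The weight $q_t$ is $\mathcal F_{t-1}$-measurable, and $R_n(\pi,b_t)=\mathbb E[R_n(\pi,\theta)\mid\mathcal F_{t-1}]$. It follows that
$$\sum_{t\le n}\mathbb E[G_t\mathbf 1_{E_t}]\le320\Lambda\,\mathbb E\Big[\big(R_n(\pi,\theta)+G_1\big)\sum_{t\le n}q_t\Big]\le C\kappa\Lambda^2\log(en)\,R .$$

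By (4), the Bayesian regret of our policy is at most $2\sum_{t\le n}\mathbb EG_t+2G_1$. Adding the three groups and taking the infimum over $\pi$ bounds it by
$$C\kappa\Lambda^2\log(en)\,R_n^* ,\tag{17}$$
as claimed. ∎

#### 2) Infinitely Many Arms

**Theorem 2.** *Under Assumptions 1 and 2, for arbitrary compact decision sets in $\mathbb R^d$ and every $n\ge1$,*
$$R_n(\mathrm{TRADE},b_1)\le C\kappa\,d\log^2(4dn\omega)\log(en)\cdot R_n^* .$$

*Proof:* The number of arms was used only to establish (8). It suffices to prove (8) with
$$\Lambda=4\sqrt d\,\log\big(4d(1+S/\xi)\big)\tag{18}$$
and then apply (17). Differentiating the first formula in (7) gives
$$sg''(s)-\Lambda g'(s)=s\int\Big(\frac{\|z\|^2}{s^2}-d+1-\Lambda\Big)p_s(z)\,d(\operatorname{tr}\mu).$$
Put $\lambda=1/(4\sqrt d)$ and $s'=s/\sqrt{1-2\lambda}\ge s$. We use
$$y\le\lambda^{-1}e^{\lambda y-1}\quad(y\in\mathbb R),\qquad e^{\lambda\|z\|^2/s^2}p_s(z)=(1-2\lambda)^{-d/2}p_{s'}(z).$$
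Since $\lambda\le1/4$, we also have $e^{-\lambda d}(1-2\lambda)^{-d/2}\le e^{2d\lambda^2}=e^{1/8}$. Together with (7), these give
$$sg''(s)-\Lambda g'(s)\le\lambda^{-1}e^{-\lambda\Lambda}g'(s').$$
Any two gradients of $F$ differ in norm by at most $S$, so $g'(s')=\mathbb E\langle\nabla F(s'Z),Z\rangle\le S\sqrt d$. The right-hand side is therefore at most $4dSe^{-\lambda\Lambda}\le\xi$. ∎

A low-dimensional set of arms admits a polylogarithmic factor even when the parameter is infinite-dimensional. The next result includes the Matérn and squared exponential kernels.

**Corollary 1.** *Let $f$ be a continuous centered Gaussian process on $[0,1]^k$ that is not almost surely constant, with $\mathbb E(f(x)-f(y))^2\le M\|x-y\|^{2\alpha}$ for some $M,\alpha>0$. Suppose arm $x$ has reward $f(x)$ and return $f(x)+\eta_t$. Then TRADE, run on a grid of mesh $n^{-3/\alpha}$, has Bayesian regret $O(\log^3n)\cdot R_n^*$. Both regrets are measured against the maximum over the cube, and the implied constant depends only on the process and $\vartheta$.*

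*Proof:* Let $[x]$ be a grid point nearest to $x$, and let $D=\sup_x|f(x)-f([x])|$. Dudley's entropy bound and Gaussian concentration give $\mathbb ED^2=O(n^{-6}\log n)$ and $\mathbb E\|f\|_\infty^2<\infty$.

Given $f$, rounding all queries of a policy to the grid changes the law of its returns by at most $\sqrt nD/(2\vartheta)$ in total variation, by Pinsker's inequality. Its Bayesian regret therefore grows by at most
$$\mathbb E\big[nD+n^{3/2}D\|f\|_\infty/\vartheta\big]=o(1).$$
Replacing the maximum over the cube by the maximum over the grid changes any regret by at most $n\,\mathbb ED=o(1)$. Now apply Theorem 1 through Remark 1. Here $\log K=O(\log n)$, both $\kappa$ and $\omega$ are bounded, and $R_n^*\ge\mathbb E\max f>0$. ∎

### C. Pure Exploration

Sometimes only the rule recommended after the last observation matters. Its expected one-step regret is called the *simple regret*. For this objective, we drop the greedy steps from TRADE and always play a rule maximizing $J_t$.

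**Theorem 3.** *Under Assumptions 1 and 2, suppose some policy has Bayesian simple regret at most $\xi\in(0,G_1]$ after $n$ steps. Let $\Lambda$ be given by (5) for finitely many arms, or by (18) in general. Then maximizing $J_t$ for*
$$N=\lceil16\kappa\Lambda n\log(G_1/\xi)\rceil$$
*steps and recommending the greedy rule gives Bayesian simple regret at most $52\Lambda\xi$.*

*Proof:* Let $V(\theta)$ be the simple regret of the given policy at $\theta$. Suppose a belief $b$ satisfies
$$\max_aJ_b(a)\le T_b/(16\kappa\Lambda n).\tag{19}$$
After conditioning on the policy's randomization, Lemma 3 applies with $\tau=n$. Any recommendation has posterior regret at least $G_{b'}$, so (10) gives $T_b\le24\Lambda(\mathbb E_bV+\xi)$.

Let $\sigma$ be the first $t\le N$ at which our belief satisfies (19), and put $\sigma=N+1$ if there is none. Since $\mathbb E_{b_1}V\le\xi$, we get $\mathbb E[T_\sigma\mathbf 1_{\sigma\le N}]\le48\Lambda\xi$. At each step before $\sigma$, Lemma 1 contracts the conditional mean of $T_t$ by a factor of at most $1-1/(16\kappa\Lambda n)$. Hence
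$$\mathbb E[T_{N+1}\mathbf 1_{\sigma=N+1}]\le T_1e^{-N/(16\kappa\Lambda n)}\le4\Lambda\xi ,$$
where we used $T_1\le4\Lambda G_1$. Finally, $(T_t)$ is a supermartingale, so $\mathbb EG_{N+1}\le\mathbb ET_{N+1}\le\mathbb ET_\sigma\le52\Lambda\xi$. ∎

### D. Implementation

**Proposition 1.** *In the setting of Theorem 1, a policy satisfying (4) can be implemented at step $t$ with a number of Gaussian samples and arithmetic operations polynomial in $t,d,K,|\mathcal C|$ and $\omega$.*

*Proof:* Let $a^g$ denote the current greedy rule. At the prior, the quantity
$$\sum_c\nu_c\max_{x\in\mathbb D_c}\mathbb E\langle P_{\mathbb U}(x-a_c^g),\theta\rangle_+$$
involves only one-dimensional Gaussian integrals and lies in $[G_1/K,G_1]$. Let $\zeta$ be this quantity divided by $t^2$.

At step $t$, draw independent samples from $b_t$. Estimate $G_t$ by the sample mean $\hat G\ge0$ of $h(\theta)-\langle\bar a^g,\theta\rangle$, which is an $S$-Lipschitz function of $Z$. Estimate each $j_t(x)$ from (2), with $\bar a^*(\theta)-\bar a^g$ in place of $\bar a^*(\theta)$. This leaves the mean unchanged and bounds each summand by $S$ times the absolute value of a standard Gaussian variable. In particular, $I_t\le S$. By sub-Gaussian concentration, polynomially many samples make all estimates accurate to $\zeta/4$, except with probability $\zeta/(2S)$.

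Run Algorithm 1 with the estimated gains and with
$$\tilde G=\hat G+\zeta/4,\qquad\tilde\Delta(a)=\tilde G+h(m_t)-\langle\bar a,m_t\rangle .$$
Step 1 is a linear-fractional program over a product of simplices, so it takes polynomial time. The expected regret of the step is at most $G_t+\mathbb E\tilde G=2G_t+\zeta/4$. When the estimates are accurate, $\tilde G/\tilde\Delta(a)\ge G_t/\Delta_t(a)$ for all $a$, so the expected gain is at least $I_t-\zeta/2$. Inaccurate estimates cost at most a further $\zeta/2$ in expectation. ∎

## IV. Comparison with Other Strategies

We compare TRADE analytically with four strategies:

1. Thompson sampling [12];
2. any UCB rule that maximizes the posterior mean of the reward plus a nonnegative multiple of its posterior standard deviation [11];
3. the knowledge gradient rule [18], whose index is the posterior mean reward plus $n-t$ times the expected one-step increase in the largest posterior mean;
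4. IDS [13], which minimizes, over distributions on the arms, the squared expected regret divided by the mutual information between the return and the optimal arm.

**Proposition 2.** *For every sufficiently large $n$, there is an instance with one context and six arms on which TRADE has Bayesian regret $O(n^{1/4}\log^3n)$, while each of these four strategies has Bayesian regret $\Omega(\sqrt n/\log n)$.*

*Proof:* We use Remark 1. Let $Z_1,Z_2$ be independent standard Gaussian variables, and set $\vartheta=1$, $\ell=\sqrt{\log n}$ and $\lambda^2=n^{-1/2}\log n$. Four arms have mean return zero and rewards
$$i(Z_1-\ell)\pm Z_2/n,\qquad i\in\{0,1\}.$$
Two *probes* have reward $-1$ and mean returns $Z_1/2$ and $\lambda Z_2$, respectively. Until the first probe is pulled, every arm has posterior expected regret at least
$$\rho=\mathbb E(Z_1-\ell)_+=\Theta(n^{-1/2}/\log n).$$
For large $n$ we have $\kappa\le2$ and $\omega\le n$.

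Consider pulling the first probe $N=\lceil n^{1/4}\rceil$ times, at a cost of $O(N)$. Twice the sample mean is $Z_1+\varepsilon$, with $\varepsilon\sim\mathcal N(0,4/N)$ independent of $Z_1$. Afterwards, choose $i=1$ exactly when this estimate exceeds $\ell$. Within $1/\ell$ of $\ell$, the density of $Z_1$ is $O(n^{-1/2})$, and $|\varepsilon|>1/\ell$ has superpolynomially small probability. Each later step therefore costs at most
$$\mathbb E\big[|Z_1-\ell|\,\mathbf 1_{\{|Z_1-\ell|\le|\varepsilon|\}}\big]+1/n=O(n^{-1/2}/N).$$
Thus $R_n^*=O(n^{1/4})$, and Theorem 1 gives the bound for TRADE.

Thompson sampling and UCB never pull a probe. Neither does the knowledge gradient rule: the one-step increases for the two probes are at most $n^{-5/2}$ and $\lambda/n$, so their indices are negative. These three strategies have regret at least $n\rho$.

For IDS, the information in the first pull of the first probe is at most the entropy of $\mathbf 1_{\{Z_1>\ell\}}$, which is $O(n^{-1/2}\sqrt{\log n})=o(\lambda^2)$. Suppose the posterior of $Z_2$ has mean $w\in[-2,2]$ and variance in $[1/2,1]$. Both signs of $Z_2$ then have probability bounded away from zero. The conditional probabilities that the second probe returns more than $\lambda w$ differ between the two signs by $\Omega(\lambda)$. By Pinsker's inequality, the second probe carries information $\Omega(\lambda^2)$. The probes have equal regret, so IDS puts no mass on the first.

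The variance condition holds as long as the second probe has been pulled at most $\lambda^{-2}$ times. By Doob's inequality, $|w|\le2$ at all times with probability at least $3/4$. On that event, IDS either never pulls the first probe or pulls the second at least $\lambda^{-2}$ times. The posterior expected regrets of its choices then sum to at least $\min\{n\rho,\lambda^{-2}\}=\Omega(\sqrt n/\log n)$. The expectation of this sum is its Bayesian regret. ∎

## V. Conclusion

For Gaussian linear bandits with finitely many arms and a bounded signal-to-noise ratio, optimal planning improves on a one-step rule by at most a polylogarithmic factor in Bayesian regret. This holds for every correlation structure, whether the reward is observed or is a projection of the return. The rule needs neither the horizon nor an exploration schedule.

The proof uses Gaussianity of both the prior and the noise. We have not shown that the powers of the logarithms, the linear dependence on $\kappa$, or the factor $d$ in Theorem 2 are necessary. Determining the best factor achievable in polynomial time, and the other priors for which a one-step rule suffices, are natural next questions.
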